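\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[ruled,vlined]{algorithm2e}
\usepackage{hyperref}

\newcommand{\inner}[1]{\left\langle#1\right\rangle}
\newcommand{\norm}[1]{\left\|#1\right\|}
\newcommand{\E}{\mathcal{E}}
\newcommand{\hh}{\mathcal{H}}
\newcommand{\dist}{\mathrm{dist}}
\newcommand{\zero}{\mathrm{zero}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{example}{Example}

\title{A Short Convergence Proof for the Symplectic Extra-gradient Method for Non-monotone Inclusion Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The symplectic extra-gradient method of Yuan and Zhang solves comonotone inclusion problems by means of a moving anchor. Its squared residual is $O(1/k^2)$. When the parameter bounds are strict, it is $o(1/k^2)$ and the iterates converge weakly. The original proof uses two Lyapunov functions and the theory of maximally comonotone operators. We give a short proof of these results in Hilbert space, with the same parameter ranges and the same constants. One inner product yields a scalar recursion in which no solution appears, and both rates follow from this recursion. The second Lyapunov function and maximal comonotonicity are not needed. The argument also covers the projected form of the method.
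\end{abstract}

\section{Introduction}
Stationary points of min-max problems, including nonconvex-nonconcave ones, are commonly computed by solving an inclusion problem
\begin{equation}
0\in T(z):=F(z)+G(z),\qquad z\in\hh,
\label{eq:main}
\end{equation}
in a real Hilbert space $\hh$. Our standing assumptions are that $F:\hh\to\hh$ is $L$-Lipschitz continuous, $G:\hh\to2^{\hh}$ is maximally monotone, $T$ is $\rho$-comonotone with $\rho>-\frac1{2L}$, and the solution set $\zero(T)$ is non-empty.

The classical methods for monotone problems of this form are the extra-gradient (EG) method \cite{korpelevich} and Tseng's splitting method \cite{tseng}. Yoon and Ryu \cite{yoon} combined the EG step with Halpern's iteration \cite{halpern} and obtained an $O(1/k^2)$ rate for the squared residual. The fast EG (FEG) method of Lee and Kim \cite{lee} has this rate for comonotone operators, and Cai, Oikonomou and Zheng \cite{cai} extended it to $G\ne0$. These methods pull every iterate towards a fixed anchor. Moving anchors were studied in \cite{alcala}.

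Yuan and Zhang \cite{yz} introduced the symplectic extra-gradient method, whose anchor moves along the current residual. They proved an explicit $O(1/k^2)$ bound, an $o(1/k^2)$ rate and weak convergence \cite[Theorems 1, 4 and 7]{yz}. Results of this kind are also known for related schemes. Tran-Dinh and Nguyen-Trung \cite{tran} treat a broad family of moving anchor methods in finite dimension, with an anchor update that uses the previous residual. Bo\c{t}, Chenchene and Fadili \cite{bcf}, building on \cite{bcn}, treat fixed points of nonexpansive maps through a one-parameter family of energy functions.

\subsection{Our Contributions}
We give a short proof of Theorems 1, 4 and 7 of \cite{yz}. The idea is to study on its own the part of the Lyapunov function that does not involve a solution. In Section \ref{sec:3}, one inner product shows that this part, divided by $k$, contracts by the factor $k/(k+r)$ at each step, up to a multiple of the squared residual. The $O(1/k^2)$ bound follows by adding one further inequality.

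In Section \ref{sec:4}, convexity gives a recursion of the same type for the squared distance to the anchor. One elementary fact about sequences, applied to both recursions, then gives the $o(1/k^2)$ rate. Table \ref{tab:compare} compares the two proofs. The only outside results that we use are Minty's theorem, Opial's lemma and the contraction principle.

\begin{table}[ht]
\centering
\begin{tabular}{l|l|l}
\toprule
Step&Proof in \cite{yz}&This paper\\
\midrule
Descent&term-by-term expansion&one inner product, one square\\
$z_k-u_k\to0$&second Lyapunov function&convexity of $\norm{\cdot}^2$\\
$\norm{u_k-z^*}$ converges&a third difference estimate&read off from the $o(1/k^2)$ rate\\
Weak cluster points&sum theorem, maximal comonotonicity&contraction principle\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs.}
\label{tab:compare}
\end{table}

\section{Preliminaries}
\subsection{Basic Concepts}
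An operator $T:\hh\to2^{\hh}$ is \emph{$\rho$-comonotone} if
\[
\inner{w-w',z-z'}\geqslant\rho\norm{w-w'}^2\qquad\text{whenever }w\in T(z),\ w'\in T(z').
\]
Equivalently, the pairs $(z-\rho w,w)$ with $w\in T(z)$ form a monotone graph; see \cite{bmw}. By Minty's theorem \cite{minty}, for every $s>0$ the resolvent $J_{sG}=(I+sG)^{-1}$ of the maximally monotone operator $G$ is a nonexpansive map defined on all of $\hh$.

\begin{proposition}[Opial's lemma, Lemma 2.47 in \cite{bc}]
\label{prop:opial}
A sequence $\{u_k\}$ in $\hh$ converges weakly to a point of a non-empty set $S\subset\hh$ if $\norm{u_k-z}$ has a finite limit for each $z\in S$ and all weak sequential cluster points of $\{u_k\}$ lie in $S$.
\end{proposition}

The next fact is standard (compare \cite{xu}), and we include its proof.

\begin{proposition}
\label{prop:sequence}
Let $r>1$ and $a_k,\varepsilon_k\geqslant0$. If $a_{k+1}\leqslant\frac{k+1}{k+r}a_k+\varepsilon_k$ for all $k\geqslant0$ and $\sum_k\varepsilon_k<\infty$, then $a_k\to0$.
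\end{proposition}
\begin{proof}
The non-negative numbers $b_k=a_k+\sum_{i\geqslant k}\varepsilon_i$ satisfy $b_{k+1}\leqslant b_k-\frac{r-1}{k+r}a_k$. Hence $\{b_k\}$ and $\{a_k\}$ converge, and $\sum_k a_k/(k+r)<\infty$. The limit must therefore be $0$.
\end{proof}

\subsection{Anchor Acceleration and Symplectic Acceleration}
The FEG method takes its step from $\frac{k}{k+1}z_k+\frac1{k+1}z_0$. Anchored methods are analysed in \cite{yoon,lee,cai} with potentials of the form $A_k\norm{w_k}^2+B_k\inner{w_k,z_k-z_0}$, where $w_k\in T(z_k)$. Jiang and Yoon \cite{jiang} view the monotone FEG step as a proximal step with a relative error. Inequality \eqref{eq:error} below is a condition of that kind.

Symplectic acceleration was first proposed for the proximal point algorithm \cite{sppa}. It takes the step from $\frac{k}{k+r}z_k+\frac r{k+r}u_k$ and then moves the anchor $u_k$ by $-\frac Drw_{k+1}$. The choice $r=1$, $D=0$ gives back the fixed anchor. For that choice, the quantity $kp_k$ in Lemma \ref{lem:key} is the FEG potential.

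\section{Symplectic Extra-gradient Method}
\label{sec:3}
The method of \cite{yz} for \eqref{eq:main} is Algorithm \ref{al:sfbs}.\footnote{Algorithm 1 and Theorem 1 of \cite{yz} are the case $s=1/L$, and Section 4 there treats $s<1/L$. That section prints the resolvent as $J_{\frac1sG}$. It has to be read as $J_{sG}$, in order to agree with Algorithm 1 and to give $\tilde G_{k+1}\in G(z_{k+1})$.}

\begin{algorithm}[ht]
\caption{Symplectic Forward-Backward Splitting Method \cite{yz}}
\label{al:sfbs}
\textbf{Input: }$r>1$, $D>0$ and a step-size $s$ with $\max\{0,-2\rho\}<s\leqslant1/L$\;
\textbf{Initialization: }$z_0\in\hh$, $u_0=z_0$, $\tilde G_0=0$, $w_0=F(z_0)$\;
\For{$k=0,1,\dots$}{
$t_k=k/(k+r)$,\quad $\tilde z_{k+1}=t_kz_k+(1-t_k)u_k$\;
$z_{k+\frac12}=\tilde z_{k+1}-(s+2\rho)t_kw_k$\;
$z_{k+1}=J_{sG}\big(\tilde z_{k+1}-sF(z_{k+\frac12})-2\rho t_kw_k\big)$\;
$\tilde G_{k+1}=s^{-1}\big(\tilde z_{k+1}-sF(z_{k+\frac12})-2\rho t_kw_k-z_{k+1}\big)$\;
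$w_{k+1}=F(z_{k+1})+\tilde G_{k+1}$,\quad $u_{k+1}=u_k-\frac Drw_{k+1}$.
}
\end{algorithm}

For $k\geqslant1$ we have $w_k\in T(z_k)$, so $\dist(0,T(z_k))\leqslant\norm{w_k}$. Put
\[
\eta=\frac s2+\rho>0,\qquad x_k=z_k-\rho w_k.
\]
In these variables, comonotonicity gives
\begin{equation}
\inner{w_{k+1}-w_k,x_{k+1}-x_k}\geqslant0,\qquad\inner{w_k,x_k-z^*}\geqslant0,\qquad\forall k\geqslant1,\ z^*\in\zero(T).
\label{eq:mono}
\end{equation}

We first rewrite one iteration. Let
\[
d_k=w_{k+1}-t_kw_k,\qquad e_k=F(z_{k+1})-F(z_{k+\frac12}),\qquad \xi_k=(x_{k+1}-u_k)-t_k(x_k-u_k).
\]
The definition of $\tilde G_{k+1}$ says that $z_{k+1}-\tilde z_{k+1}=s(e_k-w_{k+1})-2\rho t_kw_k$. Since $\xi_k=z_{k+1}-\tilde z_{k+1}-\rho d_k$, this is the same as
\begin{equation}
\xi_k+\eta(w_{k+1}+t_kw_k)=s\left(e_k-\tfrac12d_k\right).
\label{eq:step}
\end{equation}
It also gives $z_{k+1}-z_{k+\frac12}=s(e_k-d_k)$, so by Lipschitz continuity
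\begin{equation}
\norm{e_k}\leqslant sL\norm{e_k-d_k}.
\label{eq:error}
\end{equation}
Both convergence rates come from the following recursion.

\begin{lemma}[Scalar recursion]
\label{lem:key}
Let $p_k=\eta k\norm{w_k}^2+r\inner{w_k,x_k-u_k}$. Then
\begin{equation}
p_{k+1}+\big[(r-1)\eta-D\big]\norm{w_{k+1}}^2\leqslant\frac k{k+r}\,p_k,\qquad\forall k\geqslant0.
\label{eq:key}
\end{equation}
\end{lemma}
\begin{proof}
Take the inner product of \eqref{eq:step} with $d_k$. The second term on the left gives $\eta\norm{w_{k+1}}^2-\eta t_k^2\norm{w_k}^2$. To $\inner{d_k,\xi_k}$ we apply the identity
\[
\inner{a-tb,x-ty}=t\inner{a-b,x-y}+(1-t)\big[\inner{a,x}-t\inner{b,y}\big]
\]
with $t=t_k$, for which $1-t=\frac r{k+r}$. The result is
\begin{equation}
\begin{split}
t_k\inner{w_{k+1}-w_k,x_{k+1}-x_k}
&+\frac{\eta(k+r)\norm{w_{k+1}}^2+r\inner{w_{k+1},x_{k+1}-u_k}-t_kp_k}{k+r}\\
&=\frac s2\left(\norm{e_k}^2-\norm{e_k-d_k}^2\right).
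\end{split}
\label{eq:identity}
\end{equation}
The right side is non-positive by \eqref{eq:error}. The first term is non-negative by \eqref{eq:mono} if $k\geqslant1$, and it vanishes if $k=0$. So the numerator is non-positive. Substituting $u_k=u_{k+1}+\frac Drw_{k+1}$ in it gives \eqref{eq:key}.
\end{proof}

For $z^*\in\zero(T)$, define
\[
U_k=\frac{r^2}{2D}\norm{u_k-z^*}^2,\qquad\E(k)=kp_k+(r-1)U_k.
\]
This $\E$ is the first Lyapunov function of \cite{yz}, divided by $D$.

\begin{theorem}[Theorem 1 in \cite{yz}]
\label{thm:rate}
Suppose that $\delta:=(r-1)(s+2\rho)-D\geqslant0$, and let $R=\frac{r^3-r^2}{2D}\dist(z_0,\zero(T))^2$. Then Algorithm \ref{al:sfbs} satisfies
\[
\frac{\delta k^2}{2(r-1)}\norm{w_k}^2\leqslant R\quad\forall k\geqslant1,\qquad\qquad
\sum_{k=0}^\infty\frac\delta2(2k+r+1)\norm{w_{k+1}}^2\leqslant R.
\]
In particular, if $\delta>0$, then
\[
\dist(0,T(z_k))^2\leqslant\frac{r^2(r-1)^2}{D\delta k^2}\,\dist(z_0,\zero(T))^2,\qquad\forall k\geqslant1.
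\]
\end{theorem}
\begin{proof}
Expand the square in $U_k$ using $u_k=u_{k+1}+\frac Drw_{k+1}$, and replace $z^*$ by $x_{k+1}$ using \eqref{eq:mono}:
\[
U_k-U_{k+1}=r\inner{w_{k+1},u_{k+1}-z^*}+\frac D2\norm{w_{k+1}}^2
\geqslant-p_{k+1}+\Big[\eta(k+1)+\frac D2\Big]\norm{w_{k+1}}^2.
\]
Combine $r-1$ times this inequality with $k+r$ times \eqref{eq:key}. The coefficients of $\norm{w_{k+1}}^2$ add up to $[(r-1)\eta-\frac D2](2k+r+1)$, so
\begin{equation}
\E(k+1)+\frac\delta2(2k+r+1)\norm{w_{k+1}}^2\leqslant\E(k).
\label{eq:descent}
\end{equation}
Young's inequality gives $rk\inner{w_k,u_k-z^*}\leqslant\frac{Dk^2}{2(r-1)}\norm{w_k}^2+(r-1)U_k$, and hence
\begin{equation}
\E(k)\geqslant\frac{\delta k^2}{2(r-1)}\norm{w_k}^2+rk\inner{w_k,x_k-z^*}.
\label{eq:lower}
\end{equation}
Both terms on the right are non-negative, and $\E(0)=\frac{r^3-r^2}{2D}\norm{z_0-z^*}^2$. Summing \eqref{eq:descent} and taking the infimum over $z^*$ proves the theorem.
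\end{proof}

\section{Sharper Rate}
\label{sec:4}
We now make the bounds on $s$ and $D$ strict. The strict bound on $D$ makes $k\norm{w_k}^2$ summable, and the strict bound on $s$ lets the residuals control the error $e_k$.

\begin{theorem}[Faster convergence rate, Theorem 4 in \cite{yz}]
\label{thm:fast}
Suppose that $s<1/L$ and $D<(r-1)(s+2\rho)$ in Algorithm \ref{al:sfbs}. Then
\[
\norm{z_k-u_k}\to0,\qquad k\,\dist(0,T(z_k))\leqslant k\norm{w_k}\to0,\qquad k\norm{z_{k+1}-z_k}\to0,
\]
and $\norm{u_k-z^*}$ converges for every $z^*\in\zero(T)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:rate}, $k\norm{w_k}$ is bounded and $\sum_kk\norm{w_k}^2<\infty$. The triangle inequality in \eqref{eq:error} gives $\norm{e_k}\leqslant\frac{sL}{1-sL}\norm{d_k}$. So by \eqref{eq:step} there is a constant $M$ with
\begin{equation}
\norm{\xi_k}\leqslant M\big(\norm{w_k}+\norm{w_{k+1}}\big),\qquad\forall k\geqslant0.
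\label{eq:xi}
\end{equation}

Let $v_k=x_k-u_k$ and $a_k=\max\{kp_k,0\}$. Note that $v_{k+1}=t_kv_k+\xi_k+\frac Drw_{k+1}$. Convexity of $\norm{\cdot}^2$, with weights $t_k$ and $\frac r{k+r}$, gives the first inequality below. The second follows from \eqref{eq:key} multiplied by $k+1$:
\begin{align*}
\norm{v_{k+1}}^2&\leqslant\frac k{k+r}\norm{v_k}^2+\frac{k+r}r\norm{\xi_k+\tfrac Drw_{k+1}}^2,\\
a_{k+1}&\leqslant\frac{k+1}{k+r}\,a_k+D(k+1)\norm{w_{k+1}}^2.
\end{align*}
In each line the last term is summable, by \eqref{eq:xi} and $\sum_kk\norm{w_k}^2<\infty$. Proposition \ref{prop:sequence} gives $v_k\to0$ and $a_k\to0$. Therefore
\[
\eta k^2\norm{w_k}^2=kp_k-rk\inner{w_k,v_k}\leqslant a_k+rk\norm{w_k}\norm{v_k}\to0.
\]

The equality in this display now shows that $kp_k\to0$. Since $\E(k)$ is non-increasing and non-negative, $(r-1)U_k=\E(k)-kp_k$ converges. Finally, $z_k-x_k=\rho w_k$ and $x_{k+1}-x_k=\xi_k-\frac r{k+r}v_k$ both have norm $o(1/k)$. This gives $z_k-u_k\to0$ and $k(z_{k+1}-z_k)\to0$.
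\end{proof}

To identify the weak cluster points, we use Minty's device of testing against a single point of the graph.

\begin{theorem}[Weak convergence, Theorem 7 in \cite{yz}]
\label{thm:weak}
Under the assumptions of Theorem \ref{thm:fast}, $\{z_k\}$ and $\{u_k\}$ have a common weak limit, which belongs to $\zero(T)$.
\end{theorem}
\begin{proof}
By Theorem \ref{thm:fast} and Proposition \ref{prop:opial}, it is enough to show that $z_{k_j}\rightharpoonup\bar z$ implies $\bar z\in\zero(T)$. Since $sL<1$, the map $y\mapsto J_{sG}(\bar z-sF(y))$ is a contraction. Its fixed point $y$ satisfies $w:=(\bar z-y)/s\in T(y)$. As $w_k\to0$ strongly, we may pass to the limit in
\[
\inner{w_{k_j}-w,z_{k_j}-y}\geqslant\rho\norm{w_{k_j}-w}^2,
\]
and we obtain $-s\norm w^2\geqslant\rho\norm w^2$. But $s+\rho=\frac s2+\eta>0$. Hence $w=0$ and $\bar z=y\in\zero(T)$.
\end{proof}

Neither theorem remains true as stated when $s=1/L$.

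\begin{example}
Take $\hh=\mathbb R$, $F(z)=z$, $G=0$, $\rho=0$, $s=L=1$ and $z_0=1$. Algorithm \ref{al:sfbs} gives $z_{k+1}=t_kz_k$. Thus $z_k=0$ and $u_k=1$ for all $k\geqslant1$.
\end{example}

\section{Conclusion and Further Discussion}
The recursion \eqref{eq:key} accounts for both rates of the symplectic extra-gradient method. Combined with the change in $\norm{u_k-z^*}^2$, it gives the $O(1/k^2)$ bound and the summability of $k\norm{w_k}^2$. Used alone, it turns this summability into $\limsup_k kp_k\leqslant0$, which is the $o(1/k^2)$ rate because $x_k-u_k\to0$. Appendix \ref{app:projected} shows that the projected method, which has its own Lyapunov computation in \cite{yz}, obeys the same recursion. We have not considered the line search framework or the variants in the appendices of \cite{yz}. It would be interesting to know whether $k\norm{w_k}\to0$ still holds for $s=1/L$, since the example above does not exclude this.

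\appendix
\section{Convergence of the Projected Method}
\label{app:projected}
Let $F$ be monotone, let $\rho=0$, and let $G=N_C$ be the normal cone of a non-empty closed convex set $C$. Then $J_{sG}=P_C$ and $x_k=z_k$. The projected method of \cite{yz} is Algorithm \ref{al:sfbs} with the half step replaced by
\[
z_{k+\frac12}=P_C\big(\tilde z_{k+1}-st_kF(z_k)\big).
\]
Put $\tilde G_{k+\frac12}=s^{-1}(\tilde z_{k+1}-z_{k+\frac12})-t_kF(z_k)\in N_C(z_{k+\frac12})$ and $m_k=\tilde G_{k+\frac12}-t_k\tilde G_k$.

\begin{corollary}[Theorem 2 and Corollary 8 in \cite{yz}]
Theorems \ref{thm:rate}, \ref{thm:fast} and \ref{thm:weak} hold for the projected method. Moreover, if $\delta\geqslant0$ and $z^*\in\zero(T)$, then
\[
\sum_{k=0}^\infty\frac s2(k+r)^2\norm{m_k}^2\leqslant R,\qquad
k\inner{w_k,z_k-z^*}\leqslant\frac{r^2-r}{2D}\norm{z_0-z^*}^2.
\]
Under the assumptions of Theorem \ref{thm:fast}, also $k\inner{w_k,z_k-z^*}\to0$.
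\end{corollary}
\begin{proof}
Equations \eqref{eq:step} and \eqref{eq:identity} do not depend on how $z_{k+\frac12}$ is chosen. Now $z_{k+1}-z_{k+\frac12}=s(e_k-d_k+m_k)$, so \eqref{eq:error} becomes $\norm{e_k}\leqslant sL\norm{e_k-d_k+m_k}$. The right side of \eqref{eq:identity} is then at most
\[
\frac s2\left(\norm{e_k-d_k+m_k}^2-\norm{e_k-d_k}^2\right)=\inner{m_k,z_{k+1}-z_{k+\frac12}}-\frac s2\norm{m_k}^2.
\]
Use the normal cone inequalities at $z_{k+\frac12}$, $z_k$ and $z_{k+1}$ in turn, the last together with the monotonicity of $F$:
\[
\inner{m_k,z_{k+1}-z_{k+\frac12}}
\leqslant t_k\inner{\tilde G_k,z_{k+\frac12}-z_{k+1}}
\leqslant t_k\inner{\tilde G_k,z_k-z_{k+1}}
\leqslant t_k\inner{w_{k+1}-w_k,z_{k+1}-z_k}.
\]
For $k=0$ the last three expressions vanish, so $z_0\in C$ is not required. Hence \eqref{eq:key} holds with $\frac s2(k+r)\norm{m_k}^2$ added on the left, and \eqref{eq:descent} holds with $\frac s2(k+r)^2\norm{m_k}^2$ added on the left. Together with \eqref{eq:lower}, this proves Theorem \ref{thm:rate} and the two bounds above.

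When $sL<1$, the estimate \eqref{eq:xi} gains a term $M\norm{m_k}$. Since $\sum_kk^2\norm{m_k}^2<\infty$, we have $\sum_kk\norm{m_k}^2<\infty$ and $k\norm{m_k}\to0$. The rest of the proofs of Theorems \ref{thm:fast} and \ref{thm:weak} is therefore unchanged. The last claim holds because $\{z_k\}$ is bounded and $kw_k\to0$.
\end{proof}

\noindent\textbf{Remark.} Theorem 2 of \cite{yz} prints the bound on the weighted sum of $\norm{w_{k+1}}^2$ without the factor $1/D$ in $R$. The proof given there yields the bound with this factor, as stated here.

\end{document}
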